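# The Price of Hidden Cool-Downs: Thompson Sampling and the Matching Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies bandits in which a success switches an arm off for a random cool-down that the agent never observes. Each arm's durations are i.i.d. and bounded, with positive mean. We determine the long-run behavior of ordinary Beta–Bernoulli Thompson Sampling, which ignores the cool-downs. For all success rates outside a Lebesgue-null set, its pull frequencies converge almost surely to Herrnstein's matching law, with an explicit reward rate. This rate is at least half that of an oracle that knows every duration in advance. No policy that cannot see the active states has a better worst-case guarantee, even if it knows the model. In contrast, UCB1 asymptotically earns no more than pulling one arm forever, which with $M$ arms can be nearly $M$ times less. The convergence theorem extends to generic finite-state arms with bounded memory whose yield per pull falls as they are pulled more often.

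## 1 Introduction

In a multi-armed bandit, an agent chooses repeatedly among arms of unknown quality and learns from its rewards. Two standard algorithms are UCB1 (Auer et al., 2002a) and Thompson Sampling (Thompson, 1933; Agrawal & Goyal, 2017). Both have logarithmic regret when the reward distributions are fixed.

Many arms, however, are depleted by use. Sleeping bandits (Kleinberg et al., 2010) and blocking bandits (Basu et al., 2019; Atsidakou et al., 2021) allow arms to be unavailable, but the agent knows which ones. In recharging bandits (Kleinberg & Immorlica, 2018; Papadigenopoulos et al., 2022), rewards depend on the time since the last pull, which the agent also knows. Zhu & Liu introduced a model with hidden availability: a success starts a cool-down, and pulling a cooling arm looks like an ordinary failure. They treat constant durations and design an algorithm that learns them. They also observe in simulations that "naive" Thompson Sampling has linear regret.

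This leaves two questions. When durations are random, no amount of learning reveals the active set, so how much reward is necessarily lost? And what does naive Thompson Sampling converge to? We show that the worst-case loss is exactly a factor of two, and that on generic instances naive Thompson Sampling asymptotically loses no more. Random hidden cool-downs arise in settings such as the following.

**Shared Servers.** A server that accepts a job stays busy for a random time. A client cannot tell a busy server from a lost request.

**Animal Choice.** In a variable-interval experiment, each reward is followed by a random, unsignaled period in which responses earn nothing. Animals tend to divide their responses in proportion to the rewards obtained. This is the *matching law* (Herrnstein, 1961).

### 1.1 Contributions

The first three results concern i.i.d. bounded durations with positive means.

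1. For generic success rates, we prove that naive Thompson Sampling converges almost surely to the matching allocation, and we compute its reward rate (Theorem 1).

2. This rate is at least half that of a clairvoyant oracle (Theorem 2). No policy without access to the active states can guarantee a larger fraction, even against the rule that pulls the best active arm (Theorem 3).

3. On every instance, the long-run rate of UCB1 is at most that of the best single arm (Theorem 4). The two standard algorithms can therefore differ by a factor arbitrarily close to the number of arms.

4. We prove the convergence theorem for generic instances of a larger class of hidden Markov arms, which includes recharging bandits with bounded recovery time.

### 1.2 Problem Formulation

There are $M\ge2$ arms, all initially active. In round $t$ the agent pulls an arm $a(t)$. If arm $k$ belongs to the active set $\mathcal A(t)$, its reward $X_k(t)$ is a fresh Bernoulli variable with mean $p_k\in(0,1)$. Otherwise $X_k(t)=0$.

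If the $j$th success on arm $k$ occurs in round $t$, the arm is inactive in rounds $t+1,\dots,t+L_{k,j}$. The durations are independent and take values in $\{0,\dots,D\}$. Those of arm $k$ have a common law with mean $l_k>0$. Constant durations give the model of Zhu & Liu.

Let $N_k(T)$ be the reward collected from arm $k$ in $T$ rounds, and let $N(T)=\sum_kN_k(T)$. A policy is *blind* if it observes only its own pulls and rewards. It may know the success rates and the duration laws.

We use two benchmarks. The *greedy oracle*, which is the rule that Zhu & Liu compare with, sees $\mathcal A(t)$ and pulls an active arm with the largest $p_k$. The stronger benchmark $\mathrm{OPT}(T)$ is the largest expected reward of a policy that knows the success rates and all the durations in advance.

### 1.3 Technical Challenges

**No Fixed Means:** An arm's observed success frequency depends on how often it is pulled. The usual analysis, which compares each posterior with a true mean, does not apply. Thompson Sampling also has no adversarial regret guarantee to use in its place.

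**Unequal Clocks:** Each estimate moves at a speed inversely proportional to its own pull count, and these counts may differ exponentially. Meanwhile the posteriors shrink, so the selection probabilities become arbitrarily sensitive to the estimates.

**Starved Arms:** Subsets of the arms can have equilibria of their own. We must rule out convergence to an equilibrium that neglects a profitable arm.

## 2 Algorithms

We analyze the standard algorithms without modification.

> **Algorithm 1: Naive Thompson Sampling**
>
> Set $\alpha_k=\beta_k=1$ for every arm. In each round:
> 1. Draw $\theta_k\sim\mathrm{Beta}(\alpha_k,\beta_k)$ independently for all $k$.
> 2. Pull $a(t)=\arg\max_k\theta_k$.
> 3. Increase $\alpha_{a(t)}$ by one after a success, and $\beta_{a(t)}$ by one after a failure.

UCB1 first pulls each arm once. It then maximizes the index $v+\sqrt{2\ln t/n}$, where $n$ is the arm's pull count and $v$ is its empirical mean.

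We also use EXP3 (Auer et al., 2002b). Its anytime version satisfies

$$\max_k\mathbf E\sum_{t\le T}X_k(t)-\mathbf EN(T)\le2\sqrt{TM\ln M},\tag{1}$$

even when rewards depend on past actions (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1).

## 3 Additional Concepts

### 3.1 Depleting Arms

Consider an arm with finitely many hidden states, started in a *rest state* $0$.

- When it is pulled in state $c$, a reward in $\{0,1\}$ and the next state are drawn from a law depending only on $c$. Write $r(c)$ for the success probability and $P_1$ for the transition matrix. We assume that $P_1$ has a single recurrent class.
- When it is not pulled, it moves according to a matrix $P_0$. Under $P_0$, state $0$ is absorbing and is surely reached within $D$ steps.

Different arms use independent randomness.

If the arm is pulled independently with probability $x$ in each round, its transition matrix is $P_x=xP_1+(1-x)P_0$. This matrix has a single recurrent class for every $x\in[0,1]$. The arm's *yield* $g(x)$ is the stationary mean of $r$ under $P_x$. We call the arm *depleting* if $g$ is strictly decreasing on $[0,1]$ and takes values in $(0,1)$.

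A cool-down arm is depleting, with the remaining cool-down as its state. Its stationary probability $\iota$ of being active satisfies $1-\iota=l_kp_kx\iota$, so

$$g_k(x)=\frac{p_k}{1+l_kp_kx}.$$

### 3.2 The Matching Allocation

For depleting arms, there is a unique probability vector $x^*$ and a unique number $\lambda$ such that

$$g_k(x_k^*)=\lambda\ \text{ if }x_k^*>0,\qquad g_k(0)\le\lambda\ \text{ if }x_k^*=0.\tag{2}$$

Indeed, these are the optimality conditions for maximizing the strictly concave potential $\sum_k\int_0^{x_k}g_k$ of Beckmann et al. (1956). Under $x^*$, each arm's share of the pulls equals its share of the rewards. For cool-down arms, (2) becomes

$$x_k^*=\frac1{l_k}\Big(\frac1\lambda-\frac1{p_k}\Big)^+,\qquad\sum_k\frac1{l_k}\Big(1-\frac\lambda{p_k}\Big)^+=\lambda.\tag{3}$$

### 3.3 Generic Instances

A *rest point* is a probability vector $x$ for which $g_k(x_k)$ has a common value over the support of $x$. By monotonicity, each support carries at most one rest point. An instance is *generic* if distinct rest points have distinct values and none of these values equals any $g_k(0)$.

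For cool-down arms, the reciprocal of the value of a rest point with support $S$ is

$$\frac{1+\sum_{k\in S}1/(l_kp_k)}{\sum_{k\in S}1/l_k}.$$

These expressions and the coordinates $1/p_k$ are pairwise different affine functions of $(1/p_1,\dots,1/p_M)$. Hence, **for any duration laws, Lebesgue-almost every vector of success rates is generic**.

## 4 Theoretical Results and Comparisons

### 4.1 The Limit of Thompson Sampling

**Theorem 1** (Matching Law). *On every generic instance with depleting arms, Algorithm 1 almost surely satisfies, for every arm $k$,*

$$\frac{|\{t\le T:a(t)=k\}|}{T}\to x_k^*,\qquad\frac{N_k(T)}T\to\lambda x_k^*.$$

*In particular, $N(T)/T\to\lambda$. For cool-down arms, $x^*$ and $\lambda$ are given by (3).*

**Remark 1** (Comparison with earlier work on matching). Matching is known to be a steady state of melioration (Herrnstein & Vaughan, 1980) and of several reinforcement rules (Loewenstein & Seung, 2006; Sakai & Fukai, 2008). Prelec (1982) studies it for hyperbolic feedback functions such as $xg_k(x)$. Dai et al. (2026) study misspecified Thompson Sampling over a finite set of candidate models. We know of no earlier convergence theorem for Algorithm 1 on arms that it depletes.

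**Sketched proof of Theorem 1:** Let $\mu_k$ be the posterior mean of arm $k$ and $x_k$ its selection probability. When $\mu_k$ changes, the posterior expectation $\Psi$ of $\max_j\theta_j$ changes by $x_k\Delta\mu_k$, up to errors that are summable along *every* reward sequence (Lemma 2). The bounded potential

$$\sum_k\int_0^{\mu_k}g_k^{-1}(u)\,du-\Psi$$

therefore has slope $g_k^{-1}(\mu_k)-x_k$ in $\mu_k$. The averaged drift of $\mu_k$ has the same sign. Each arm thus pushes the potential upward, however unequal the pull counts are (Lemma 4). This forces convergence to a rest point (Lemma 5). An argument at the scale of the posterior standard deviations then rules out starved arms. Appendix A.3 gives the complete proof.

### 4.2 The Price of Hidden States

**Theorem 2** (Factor Two Suffices). *Every cool-down instance satisfies $\mathrm{OPT}(T)\le\lambda(2T+D)$. Consequently, on generic instances, Algorithm 1 almost surely satisfies*

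$$\liminf_{T\to\infty}\frac{N(T)}{\mathrm{OPT}(T)}\ge\frac12.$$

*On every cool-down instance, generic or not, EXP3 satisfies $\mathbf EN(T)\ge\lambda T-2\sqrt{TM\ln M}$.*

**Theorem 3** (Factor Two Is Necessary). *For every $\varepsilon>0$, there are $M$, $D$, a duration law shared by all arms, and a nonempty open set of success-rate vectors on which every blind policy satisfies*

$$\limsup_{T\to\infty}\frac{\mathbf EN(T)}T\le\Big(\frac12+\varepsilon\Big)\liminf_{T\to\infty}\frac{\mathbf EN^{\rm greedy}(T)}T.$$

The open set contains generic instances. Over generic instances, Algorithm 1 therefore attains the best worst-case ratio available to blind policies, including those that know the model and have unlimited computation.

**Remark 2** (Comparison with no-regret learning). The closest result is due to Palma Foster & Tardos (2026). They treat $p_k=1$ with geometric durations. They show that adversarial no-regret learners earn at least the rate given by (3), and that this rate is about $0.77$ of the best *blind* rate in the worst case. Our EXP3 bound adapts their argument. That argument requires a guarantee such as (1), so it covers neither Thompson Sampling nor UCB1. Theorems 2 and 3 instead compare blind policies with policies that see the states.

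### 4.3 The Limit of UCB1

**Theorem 4.** *On every cool-down instance, UCB1 almost surely satisfies*

$$\limsup_{T\to\infty}\frac{N(T)}T\le\max_kg_k(1)=\max_k\frac{p_k}{1+l_kp_k}.$$

**Remark 3** (Comparison with Thompson Sampling). Suppose that all durations equal $l$ and that the success rates are generic and at least $1/2$. Some arm has $x_k^*\le1/M$, so Thompson Sampling has rate $\lambda\ge M/(l+2M)$. UCB1 has rate at most $1/(l+1)$. The ratio of these bounds tends to $M$ as $l\to\infty$. Boone (2023) showed that, in stationary bandits, index policies explore in bursts while Thompson Sampling does not. With cool-downs, bursts change the reward rate itself.

## 5 A Numerical Example

Take success rates $(0.9,0.8,0.5)$ and let every cool-down last $10$ rounds. This instance is generic. The following values come from the formulas and involve no simulation.

| Policy | Long-run reward per round |
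|---|---|
| Any policy | at most $\sum_k1/(10+1/p_k)\approx0.262$ |
| Naive Thompson Sampling | $\lambda\approx0.209$ |
| UCB1 | at most $0.090$ |

## 6 Further Discussions

### 6.1 Recharging Arms

Suppose that an arm last pulled $i$ rounds ago succeeds with probability $r_i\in(0,1)$. Let $r_i$ be nondecreasing, not identically constant, and constant for $i>D$. Then

$$g(x)=r_1+\sum_{i=1}^D(r_{i+1}-r_i)(1-x)^i$$

is strictly decreasing. Theorem 1 thus covers generic recharging bandits of this kind, started fully recharged. We do not claim the factor two for them.

### 6.2 Scope of the Guarantees

A constant-factor loss is still linear regret, so our results agree with the simulations of Zhu & Liu. When durations are constant, learning them can improve on matching. The optimality of Algorithm 1 is a worst-case statement over duration laws.

Theorem 1 gives no convergence rate. Its genericity assumption excludes, for example, instances with two identical arms, and we have not been able to remove it.

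## 7 Conclusion

For bounded i.i.d. cool-downs with positive means, hiding the active states costs exactly a factor of two in the worst case. On generic instances, naive Thompson Sampling converges to the matching law and attains this guarantee, whereas UCB1 does no better than a single arm. Finite-time bounds for Thompson Sampling and the nongeneric case remain open.

## A Analysis

### A.1 Preliminaries

We use the convergence of $L^2$-bounded martingales, the strong law for bounded martingale differences, Kronecker's lemma and Wald's identity. We also use the following standard bound.

**Lemma 1.** *If $d_1,d_2,\dots$ are martingale differences with $|d_t|\le B$, then for $\eta,b>0$,*

$$\mathbf P\Big(\exists n:\sum_{t\le n}d_t\le-\eta n-b\Big)\le e^{-2\eta b/B^2}.$$

*Proof.* By Hoeffding's lemma, $\exp\big(-\frac{2\eta}{B^2}(\sum_{t\le n}d_t+\eta n)\big)$ is a supermartingale. Apply the maximal inequality. ∎

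### A.2 Notations

Sections A.2 and A.3 concern Algorithm 1 on depleting arms. Let $c_k(t)$ be the state of arm $k$ at the start of round $t$. Let $\mathbf E_t$ condition on everything up to that moment, including the hidden states. Write $\Delta F(t)=F(t+1)-F(t)$. We often omit the argument $t$. The letter $C$ denotes deterministic constants that depend only on the instance.

Let $I_k$ indicate a pull of arm $k$, and let $Y_k$ indicate a success on it. Define

$$n_k=\alpha_k+\beta_k,\quad\mu_k=\frac{\alpha_k}{n_k},\quad m=\max_k\mu_k,\quad x_k=\mathbf E_tI_k,\quad\Psi=\mathbf E_t\max_k\theta_k.$$

Then $\Delta\mu_k=(Y_k-\mu_kI_k)/(n_k+1)$.

Exactly one of the $2M$ counters increases in round $t$. Let $\delta(t)$ be the reciprocal square root of its value before the increase. On every path,

$$\sum_t\delta(t)^3\le2M\sum_{i\ge1}i^{-3/2}\le C,\qquad\text{so}\qquad\delta(t)\to0.\tag{4}$$

The variance of $\theta_k$ is at most $1/(4n_k)$. Chebyshev's inequality therefore gives

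$$x_k\le\frac{1/n_k+1/n_j}{4(\mu_j-\mu_k)^2}\qquad\text{whenever }\mu_j>\mu_k.\tag{5}$$

We handle the hidden states by the Poisson-equation method (Benveniste et al., 1990). Since $P_{k,x}$ has a single recurrent class, the linear system

$$r_k(c)=g_k(x)+h_k(x,c)-\sum_{c'}P_{k,x}(c,c')h_k(x,c'),\qquad h_k(x,0)=0$$

uniquely determines $(g_k(x),h_k(x,\cdot))$ for each $x\in[0,1]$. By Cramer's rule, $g_k$ and $h_k$ are rational in $x$ with no poles in $[0,1]$. In particular, they are Lipschitz. Define

$$H_k(t)=x_k(t)h_k(x_k(t),c_k(t)),\qquad b_k(t)=H_k(t)-x_k(t)h_k(x_k(t),c_k(t+1)).$$

Given the past, the next state of arm $k$ is drawn from $P_{k,x_k}$. Hence

$$\mathbf E_t[Y_k-b_k]=x_kg_k(x_k).\tag{6}$$

Finally, extend $g_k$ continuously to $\mathbb R$, with slope $-1$ outside $[0,1]$, and let $y_k$ be its inverse. The derivative of $g_k$ has finitely many zeros, each of finite order. Thus $y_k$ is Hölder continuous on $[0,1]$ with some exponent $\nu\in(0,1]$. Since $g_k$ is decreasing and Lipschitz,

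$$(y_k(u)-x)(g_k(x)-u)\ge(g_k(x)-u)^2/C\qquad\text{for }x,u\in[0,1].\tag{7}$$

### A.3 Convergence of Thompson Sampling

#### A.3.1 Basic Properties

For additive random perturbations, choice probabilities are the gradient of the expected maximum (see Hofbauer & Sandholm, 2002). The next lemma is a pathwise analogue for Beta posteriors.

**Lemma 2.** *On every path, $|\Delta x_k|\le\delta$ for each $k$, and $\big|\Delta\Psi-\sum_kx_k\Delta\mu_k\big|\le\delta^3$.*

*Proof.* Drop the index of the pulled arm. The density of $\mathrm{Beta}(\alpha+1,\beta)$ relative to $\mathrm{Beta}(\alpha,\beta)$ is $\theta/\mu$. Their total variation distance is thus $\mathbf E|\theta-\mu|/(2\mu)\le\frac12\alpha^{-1/2}$. Likewise, increasing $\beta$ has relative density $(1-\theta)/(1-\mu)$ and changes the law by at most $\frac12\beta^{-1/2}$. This proves the first claim.

Let $\theta'$ be the largest sample of the other arms, and let $F(u)=\mathbf E\max(u,\theta')$. Then $F'(u)=\mathbf P(\theta'<u)$. The two density formulas give

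$$\Delta\Psi=\frac{Y-\mu}{\mu(1-\mu)}\,\mathbf E[(\theta-\mu)F(\theta)].$$

The derivative of $u^\alpha(1-u)^\beta$ is $n(\mu-u)u^{\alpha-1}(1-u)^{\beta-1}$. Integration by parts yields

$$\mathbf E[(\theta-\mu)F(\theta)]=\frac1n\mathbf E[\theta(1-\theta)F'(\theta)]=\frac{\mu(1-\mu)}{n+1}\,\tilde x,$$

where $\tilde x$ is the arm's selection probability when its posterior is replaced by $\mathrm{Beta}(\alpha+1,\beta+1)$. Therefore $\Delta\Psi=\tilde x\,\Delta\mu$, and $|\tilde x-x|\le\frac12(\alpha^{-1/2}+\beta^{-1/2})$.

After a success, $|\Delta\mu|\le\beta/n^2$, so $|(\tilde x-x)\Delta\mu|\le\alpha^{-3/2}=\delta^3$. A failure is symmetric. ∎

Let $\chi_k(t)$ indicate that arm $k$ is pulled in at least one of the rounds $t-D,\dots,t$. If $\chi_k(t)=0$, then $c_k(t)=c_k(t+1)=0$. Together with Lemma 2, this gives

$$|b_k+\Delta H_k|\le C\delta\chi_k,\qquad|Y_k|+|b_k|+|H_k(t+1)|\le C\chi_k.\tag{8}$$

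Moreover,

$$\text{for each }n,\text{ at most }D+1\text{ rounds have }n_k(t)=n\text{ and }\chi_k(t)=1.\tag{9}$$

**Lemma 3.** *Almost surely, the following hold for every $k$:*

1. *$n_k\to\infty$ and $\sum_tx_k/n_k=\infty$;*
2. *$\sum_{t\le T}x_k(t)=(1+o(1))\,n_k(T)$;*
3. *all limit points of $\mu_k$ lie in $[g_k(1),g_k(0)]$;*
4. *$x_k(m-\mu_k)\to0$.*

*Proof.* By (6), (8) and (9), the series

$$\sum_t\frac{I_k-x_k}{n_k}\qquad\text{and}\qquad\sum_t\frac{Y_k-b_k-x_kg_k(x_k)}{n_k}$$

are $L^2$-bounded martingales, so they converge.

First consider an arm with $n_k\to\infty$. By (4), (8) and (9), $\sum_{t\le T}b_k=o(n_k(T))$. Kronecker's lemma gives claim 2 and

$$\alpha_k(T)=\sum_{t\le T}x_kg_k(x_k)+o(n_k(T)).$$

Claim 3 follows for this arm.

The posterior mean of any other arm is eventually constant. So on almost every path there is $\eta>0$ with $\mu_j(t)\le1-2\eta$ for all $j,t$. Markov's inequality shows that each $\theta_j$ is below $1-\eta$ with probability at least $\eta$. An arm pulled finitely often has an eventually fixed posterior, which gives positive mass to $(1-\eta,1)$. Its $x_k$ would be bounded away from zero, and the first series would diverge. Hence every $n_k\to\infty$.

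Now $\sum_tI_k/n_k=\infty$, which completes claim 1. Claim 4 follows from (5). ∎

#### A.3.2 Convergence to a Rest Point

Define $e_k=x_k\,(g_k(x_k)-\mu_k)^2$.

**Lemma 4.** $\displaystyle\mathbf E\sum_t\sum_k\frac{e_k}{n_k+1}<\infty.$

*Proof.* The term $y_k(\mu_k)\Delta\mu_k$ differs from $\int_{\mu_k(t)}^{\mu_k(t+1)}y_k$ by at most $CI_kn_k^{-1-\nu}$. These errors have a bounded sum, and the integrals telescope. Lemma 2 and (4) similarly bound the partial sums of $\sum_kx_k\Delta\mu_k$. Thus, on every path and for every $T$,

$$\sum_{t<T}\sum_k(y_k(\mu_k)-x_k)\Delta\mu_k\le C.\tag{10}$$

Put $w_k=(y_k(\mu_k)-x_k)/(n_k+1)$. Then

$$|w_k|\le C/n_k,\qquad|\Delta w_k|\le C\delta/n_k+CI_kn_k^{-1-\nu}.$$

Since $H_k(1)=0$, summation by parts gives

$$-\sum_{t<T}w_k\Delta H_k=-w_k(T)H_k(T)+\sum_{t<T}H_k(t+1)\Delta w_k.$$

Using (8), Young's inequality, (4) and (9), we obtain

$$\Big|\sum_{t<T}w_kb_k\Big|\le C+C\sum_t\frac{\delta\chi_k}{n_k}\le C+C\sum_t\big(\delta^3+\chi_kn_k^{-3/2}\big)\le C.\tag{11}$$

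On the other hand, (6) and (7) give

$$\mathbf E_t\big[(y_k(\mu_k)-x_k)\Delta\mu_k-w_kb_k\big]=w_kx_k(g_k(x_k)-\mu_k)\ge\frac{e_k}{C(n_k+1)}.$$

Sum over $k$ and $t<T$, take expectations, and apply (10) and (11). ∎

**Lemma 5.** *On a generic instance, there is almost surely a rest point $\bar x$, with support $S$ and value $\bar\lambda$, such that $m\to\bar\lambda$, $n_k(t)/t\to\bar x_k$ for all $k$, and $\mu_j\to\bar\lambda$ for all $j\in S$.*

*Proof.* Fix a path on which Lemma 3 holds and the series in Lemma 4 is finite. For a probability vector $x$ and $u\in[0,1]$, let

$$\Gamma(x,u)=\sum_kx_k(g_k(x_k)-u)^2.$$

This continuous function vanishes exactly when $x$ is a rest point with value $u$. By Lemma 3,

$$\sum_ke_k(t)-\Gamma(x(t),m(t))\to0,\qquad\Delta m\to0.\tag{12}$$

**Part 1: $m$ converges.** Suppose not. There are finitely many rest values, so $m$ crosses infinitely often some nondegenerate compact interval $J$ containing none of them. There are then infinitely many disjoint windows of consecutive rounds in which $m$ stays in $J$ and has range at least $|J|/2$. Here range means maximum minus minimum.

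By compactness and (12), there is $\eta>0$ such that each sufficiently late round with $m\in J$ has an arm with $e_k\ge\eta$. Call such an arm *strained* in that round. A strained arm has $x_k\ge\eta$, and hence $m-\mu_k=o(1)$.

Consider a late window of $\tau$ rounds in which $m\in J$ and $m$ has range at least $\gamma$, where $\gamma\le1$. Some arm $j$ is strained in at least $\tau/M$ of these rounds. There are two cases.

*Case 1: $\mu_j$ has range at least $\gamma/8$ in the window.* Since $|\Delta\mu_j|\le1/(n_j+1)$, we have $n_j+1\le8\tau/\gamma$ at the start. Hence $n_j+1\le9\tau/\gamma$ throughout. The window contributes at least $\eta\gamma/(9M)$ to the series in Lemma 4.

*Case 2: $\mu_j$ has smaller range.* The values of $m$ in the rounds where $j$ is strained lie in an interval $J'$ of length at most $\gamma/4$. At some round of the window, $m$ is at distance at least $3\gamma/8$ from $J'$. Take the maximal subwindow around that round in which $m$ stays strictly on the same side of $J'$. The full window visits $J'$ and $\Delta m\to0$, so $m$ has range at least $\gamma/4$ in this subwindow. Arm $j$ is never strained there.

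Start with $\gamma=|J|/2$ and iterate. Each use of Case 2 removes an arm from the set of arms that are ever strained. Every round has a strained arm, so Case 1 occurs within $M$ steps. Every sufficiently late original window therefore contributes at least $\eta|J|4^{-M}/(18M)$. This contradicts the finiteness of the series. Hence $m\to\bar\lambda$ for some $\bar\lambda$.

**Part 2: the frequencies converge.** Since $n_k(t)+1\le t+2$, Kronecker's lemma and (12) give

$$\frac1T\sum_{t\le T}\Gamma(x(t),\bar\lambda)\to0.$$

So $\Gamma(\cdot,\bar\lambda)$ has a zero $\bar x$, which is unique by genericity. By compactness, $\frac1T\sum_{t\le T}\|x(t)-\bar x\|\to0$. Lemma 3 then gives $n_k(t)/t\to\bar x_k$.

For $j\in S$, the rounds with $x_j\ge\bar x_j/2$ have density one, and $\mu_j\to\bar\lambda$ along them by Lemma 3. Every round $t$ is within $o(t)$ of such a round, and $|\Delta\mu_j|=O(1/t)$. Hence $\mu_j\to\bar\lambda$. ∎

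#### A.3.3 No Profitable Arm Is Starved

**Lemma 6.** *Almost surely, the following holds for all $k$ and all rational $u,\eta\in(0,1)$. For every sufficiently large $s$ with $x_k(s)\ge\eta$, and every $s'>s$,*

$$\sum_{t=s}^{s'-1}(Y_k-uI_k)\ge\sum_{t=s}^{s'-1}x_k(g_k(x_k)-u)-2\eta(s'-s)-2n_k(s)^{1/4}.$$

*Proof.* Fix $k,u,\eta$. By (6), the variables

$$d_t=Y_k-uI_k-b_k-x_k(g_k(x_k)-u)$$

are bounded martingale differences. Let $E_s$ be the event that $x_k(s)\ge\eta$ and

$$\sum_{t=s}^{s'-1}d_t\le-\eta(s'-s)-n_k(s)^{1/4}\quad\text{for some }s'>s.$$

Apply Lemma 1 conditionally at time $s$. For some $c>0$,

$$\sum_s\mathbf P(E_s)\le\mathbf E\sum_s\frac{x_k(s)}\eta e^{-cn_k(s)^{1/4}}=\frac1\eta\mathbf E\sum_sI_k(s)e^{-cn_k(s)^{1/4}}\le\frac1\eta\sum_ne^{-cn^{1/4}}<\infty.$$

Thus only finitely many $E_s$ occur. By (4) and (8), we also have $\sum_{t=s}^{s'-1}b_k\ge-C-\eta(s'-s)$ for all large $s$. Since $n_k(s)\to\infty$, the lemma follows. ∎

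*Proof of Theorem 1:* Fix a path on which Lemmas 3, 5 and 6 hold and the series in Lemma 4 is finite. Let

$$K=\{k\notin S:g_k(0)>\bar\lambda\}.$$

If $K$ is empty, then $(\bar x,\bar\lambda)$ satisfies (2). The theorem then follows from Lemma 5 and $\alpha_k=n_k\mu_k$. Suppose that $K$ is nonempty.

Choose a rational $u\in(\bar\lambda,1)$ and numbers $\gamma\in(0,1)$, $B\ge1$ such that

$$g_k(x)\ge u+\gamma\qquad\text{for all }k\in K\text{ and }0\le x\le B^{-2}.$$

For $k\notin S$, define

$$\bar m=\max_{j\in S}\mu_j,\qquad Q_k=\alpha_k-n_k\bar m,\qquad z_k=\frac{Q_k}{\sqrt{n_k}}=\sqrt{n_k}\,(\mu_k-\bar m).$$

Let $Z=\max_{k\in K}z_k$.

All statements below concern sufficiently late rounds. In those rounds $m<u$, and $n_j\ge n_k$ for $j\in S$, $k\notin S$. For $i\notin S\cup K$, genericity gives $g_i(0)<\bar\lambda$, so $z_i\to-\infty$ by Lemma 3.

**Part 1: selection probabilities.** There is $\eta_0>0$ such that, for every $k\in K$:

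(a) If $z_k\le-B$, then $x_k\le B^{-2}$.

(b) If $z_k\ge-2B$, then $\sum_{i\notin S}x_i\ge\eta_0$.

(c) If $z_k\ge-2B$ and $Z\le-B$, then $x_k\ge\eta_0$.

Claim (a) follows from (5).

For the other two, $\mu_k$ stays in a compact subset of $(0,1)$ and $n_k\to\infty$. By the asymptotic normality of the Beta distribution, the event $\theta_k>\mu_k+(2B+1)n_k^{-1/2}$ has probability at least some $\eta_1>0$. When $z_k\ge-2B$, this event implies $\theta_k>\bar m+n_k^{-1/2}$.

Independently, each other arm satisfies $\theta_i\le\mu_i+n_i^{-1/2}$ with probability at least $3/4$, by Chebyshev's inequality. This bound is at most $\bar m+n_k^{-1/2}$ if $i\in S$, and at most $\bar m$ if $z_i\le-1$. So (b) and (c) hold with $\eta_0=(3/4)^M\eta_1$.

**Part 2: $Z$ must oscillate.** We have $Z>-B$ infinitely often. Otherwise, (a) would eventually give $e_k\ge\gamma^2x_k$ for $k\in K$. This is incompatible with Lemma 4 and $\sum_tx_k/n_k=\infty$.

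We also have $Z<-2B$ infinitely often. Otherwise, (b) and Lemma 3 would give the arms outside $S$ a positive share of the pulls.

There are therefore arbitrarily late rounds $s\le s''$ such that

$$Z(s-1)>-B,\qquad Z\le-B\text{ on }[s,s''],\qquad Z(s'')<-2B.$$

**Part 3: a late downward crossing is impossible.** Choose $k\in K$ with $z_k(s-1)>-B$. Let $s'$ be the first round in $[s,s'']$ with $z_k(s')<-2B$, and put $n=n_k(s)$. Fix a rational $\eta\in(0,\eta_0\gamma/3)$, independently of $s$.

When arm $k$ is pulled, $\Delta Q_k=Y_k-\bar m$. Otherwise $\Delta Q_k=-n_k\Delta\bar m=o(1)$, because $n_k=o(t)$ and $|\Delta\bar m|=O(1/t)$. Hence

$$\Delta Q_k\ge-1\qquad\text{and}\qquad\Delta Q_k\ge Y_k-uI_k-\eta.$$

In particular, $Q_k(s)\ge-B\sqrt n-1$, so $s'>s$.

By (a) and (c), we have $\eta_0\le x_k\le B^{-2}$ throughout $[s,s')$. Lemma 6 gives

$$Q_k(s')\ge-B\sqrt n-1+(\eta_0\gamma-3\eta)(s'-s)-2n^{1/4}\ge-2B\sqrt n\ge-2B\sqrt{n_k(s')}.$$

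This contradicts $z_k(s')<-2B$. Thus $K$ is empty. ∎

### A.4 The Price of Hidden States

*Proof of Theorem 2:* Consider any policy, possibly one that knows the durations. Let $\sigma_k$ be the first $j$ with $L_{k,1}+\dots+L_{k,j}\ge T$. Then $N_k\le\sigma_k$, and Wald's identity gives $l_k\mathbf E\sigma_k\le T+D$.

The expected number of pulls of arm $k$ while it is active is $\mathbf EN_k/p_k$. Hence $\sum_k\mathbf EN_k/p_k\le T$. By (3),

$$\mathbf EN\le\lambda\sum_k\frac{\mathbf EN_k}{p_k}+\sum_k\Big(1-\frac\lambda{p_k}\Big)^+\frac{T+D}{l_k}\le\lambda T+\lambda(T+D).$$

The claim for Algorithm 1 now follows from Theorem 1.

Under EXP3, each duration is independent of the success that triggers it. Arm $k$ is thus inactive for at most $l_k\mathbf EN_k$ rounds in expectation. With $R=2\sqrt{TM\ln M}$, inequality (1) gives

$$\mathbf EN+R\ge p_k(T-l_k\mathbf EN_k)\qquad\text{for all }k.$$

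If $\mathbf EN+R<\lambda T$, it follows that $\mathbf EN_k\ge T(1-\lambda/p_k)^+/l_k$. Summing and using (3) gives $\mathbf EN\ge\lambda T$, a contradiction. ∎

*Proof of Theorem 3:* Take $M>4$, $q\in(0,1/4)$ and $\xi\in(0,1)$. Put $\bar q=(1+\xi)q$ and $\kappa=q/(2M)$. Let every $p_k$ lie in $(q,\bar q)$. Each duration is distributed as $\min(L,D)$, where

$$\mathbf P(L\ge i)=\tfrac12(1-\kappa)^{i-1}\qquad(i\ge1).$$

Divide time into blocks of $\tau$ rounds, and set $D=\lceil\sqrt\tau\rceil$. We bound the expected reward in one block, conditionally on an arbitrary past.

Replace the durations triggered within the block by untruncated copies of $L$. This changes the expected reward per round by at most $\tau(1-\kappa)^D$, which tends to zero as $\tau\to\infty$. We may therefore analyze the untruncated durations.

**Part 1: blind policies.** Fix an arm with success rate $p$, and consider the rounds after its first success in the block. Let $\pi$ be its conditional probability of being active, given the past before the block and the agent's information. Define

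$$\phi=-\ln(1-\pi)\ge0,\qquad\bar\kappa=-\ln(1-\kappa).$$

By Bayes' rule, the independence of the arms and the memorylessness of $L$:

- a success resets $\phi$ to $\ln2$;
- a failed pull adds $\bar\kappa+\ln(1-p\pi)$ to $\phi$;
- a round without a pull adds $\bar\kappa$ to $\phi$.

We have $(1-p\pi)\ln(1-p\pi)\le-p\pi(1-p)$. The function $\pi(-\ln(1-\pi)-\ln2)$ is convex, so it lies above its tangent $\pi-\frac12$ at $\pi=\frac12$. The expected change of $\phi$ at a pull is therefore

$$\bar\kappa+(1-p\pi)\ln(1-p\pi)-p\pi(\phi-\ln2)\le\bar\kappa-(2-\bar q)p\pi+\bar q/2.$$

Let $N'$ count the arm's successes in the block after its first one, and let $n$ count its pulls in the block. A pull succeeds with conditional probability $p\pi$. Summing the changes of $\phi$ gives

$$(2-\bar q)\,\mathbf EN'\le\ln2+\bar\kappa\tau+\bar q\,\mathbf En/2.$$

Sum over the arms and restore their first successes. The expected reward per round is at most

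$$\frac{M\bar\kappa+\bar q/2}{2-\bar q}+\frac{2M}\tau.\tag{13}$$

**Part 2: the greedy oracle.** After the first $D$ rounds of the block, every running cool-down was triggered within the block. From then on we condition on the observed states, so each inactive arm becomes active independently with probability $\kappa$ per round.

Let $A=|\mathcal A(t)|$. Then $\Delta A=U-V$, where $U\sim\mathrm{Bin}(M-A,\kappa)$ and $V$ indicates a success followed by a positive duration. When $A>0$, the conditional mean of $V$ lies in $[M\kappa,2M\kappa]$, so that of $\Delta A$ is at most $-\kappa A$. In every state, the conditional mean of $U^2+V^2$ is at most $4M\kappa$. Hence

$$\mathbf E\,\Delta(A^2)\le-2\kappa\,\mathbf EA^2+4M\kappa.$$

The average of $\mathbf EA^2$ over the last $\tau-D$ rounds is thus at most $2M+M^2/(2\kappa(\tau-D))$. For large $\tau$ this is at most $4M$, so the average of $\mathbf EA$ is at most $2\sqrt M$.

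Over these rounds $\sum V\ge\sum U-M$, and the expected reward is $2\,\mathbf E\sum V$. The expected reward per round in the block is therefore at least

$$q\Big(1-\frac2{\sqrt M}\Big)\Big(1-\frac D\tau\Big)-\frac{2M}\tau.\tag{14}$$

Both bounds hold in every block. Since $M\bar\kappa\le q/(2(1-\kappa))$, we can choose $q,\xi$ small, then $M$ large, and finally $\tau$ large, so that the ratio of (13) to (14) is at most $\frac12+\varepsilon$ even after including the truncation errors. ∎

### A.5 The Limit of UCB1

The argument resembles the prevailing-charge argument of Weber (1992). Up to small errors, an arm is abandoned only when its index has fallen to its lowest value since it was selected.

*Proof of Theorem 4:* A *run* of an arm is a maximal sequence of consecutive rounds in which it is pulled. Consider an arm $k$ that is pulled infinitely often, and write $g=g_k(1)$. Among its first $i$ pulls, let

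- $s_i$ be the number of successes, with $v_i=s_i/i$;
- $R_i$ be the number of pulls that start a run;
- $F_i$ be the number of pulls that start a run and fail.

Let $G_j$ be the number of active pulls needed for the $j$th success. After success $j$, reaching success $j+1$ takes exactly $L_{k,j}+G_{j+1}$ pulls if no new run starts. Otherwise it takes at least that number minus $D$. The variables $L_{k,j}+G_{j+1}$ are i.i.d. with mean $1/g$. Also, each pull fails with conditional probability at least $1-p_k$. The strong laws therefore give, almost surely and uniformly in $0\le i\le i'\le n$,

$$s_{i'}-s_i\le g(i'-i)+D(R_{i'}-R_i)+o(n),\qquad F_i\ge(1-p_k)R_i-o(n).\tag{15}$$

Suppose that the theorem fails on such a path. Then there are an arm $k$, numbers $u>g$ and $\eta>0$, and arbitrarily large $T$ at which the arm's pull count $n$ satisfies $n\ge\eta T$ and $v_n>u$. Fix a large constant $B$ and put $i_*=\lceil n/B\rceil$. All limits below are taken along these $T$, with $B$ fixed.

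**Part 1: completed runs do not raise the mean.** Consider a run of arm $k$ that precedes its last run up to time $T$. Suppose that it consists of pulls $i_0+1,\dots,i_1$, and take $\max(i_0,i_*)\le i<i_1$. Let pull $i+1$ occur in round $t$, and let arm $j$ be pulled in the round $t'$ just after the run.

The index of $k$ is at least that of $j$ in round $t$, and at most that of $j$ in round $t'$. In between, the index of $j$ grows by at most $\sqrt{2\ln t'}-\sqrt{2\ln t}$. Hence

$$v_{i_1}\le v_i+\sqrt{2\ln T}\,\big(i^{-1/2}-i_1^{-1/2}\big)+\sqrt{2\ln t'}-\sqrt{2\ln t}.\tag{16}$$

Over distinct runs, the error terms sum to at most

$$\sqrt{2\ln T/i_*}+\sqrt{2\ln T}-\sqrt{2\ln(\eta T/B)}=o(1).$$

**Part 2: there are many runs.** Let $n_0$ be the number of pulls of $k$ before its last run. For $\max(n_0,i_*)\le i\le n$, inequality (15) gives

$$s_i\ge un-g(n-i)-o(n)\ge ui-o(n).$$

Chaining (16) extends this bound to all $i\in[i_*,n]$. Thus $v_i\ge u-o(1)$ uniformly on that range. Applying (15) to the first $i$ pulls gives, for large $T$,

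$$F_i\ge ci\quad\text{for }i_*\le i\le n,\qquad c=\frac{(1-p_k)(u-g)}{2D}.$$

The constant $c$ does not depend on $B$.

**Part 3: these runs lower the mean too far.** If a run starts with a failure at pull $i>i_*$, then

$$v_i=v_{i-1}-\frac{v_{i-1}}i\le v_{i-1}-\frac u{2i}.$$

By (16), the rest of a completed run does not recover this loss, apart from the error term. The other completed runs do not raise the mean either. The last run contributes at most $1/i_*=o(1)$ to the sum below. Since $v_i\in[0,1]$, summing over runs yields

$$\frac u2\sum_{i_*<i\le n}\frac{F_i-F_{i-1}}i\le1+o(1).$$

However, summation by parts gives

$$\sum_{i_*<i\le n}\frac{F_i-F_{i-1}}i\ge\sum_{i_*<i<n}\frac{F_i}{i(i+1)}-1\ge c\ln B-1-o(1).$$

For sufficiently large $B$, the two inequalities contradict each other. ∎
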